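# Releasing as Many Search Queries as Privacy Allows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The search log algorithm of Korolova, Kenthapadi, Mishra and Ntoulas satisfies more than $(\epsilon,\delta)$-differential privacy. It spends $\delta$ only on publishing a query that a single user posed, and every other output obeys the pure bound $e^\epsilon$. We ask how many queries can be published under this stronger guarantee, and we answer for every log. To first order, each published query needs $\ln(1/\delta)/\epsilon$ users of its own, and that many suffice. A single algorithm publishes, on every log, nearly as much as any competitor that ignores query names and unrelated users and has the same $\epsilon$ and a slightly smaller $\delta$. A polynomial-time algorithm needs at most $2.89$ times as many users per query, while a factor of $1.58$ is NP-hard. Finally, we show that the original threshold is optimal for this guarantee, including its leading constant.

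**Categories and Subject Descriptors:** H.2.0 [Database Management]: Security, integrity, and protection; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

A search log is valuable to researchers, but one rare query can identify the person who typed it. Korolova et al. [15] showed how to publish part of a log safely. They keep $d$ queries per user, add Laplace noise to each count, and publish the queries whose noisy count passes a threshold of about $(d/\epsilon)\ln(d/\delta)$.

Most distinct queries are lost in this step, and many later algorithms try to lose fewer. There has been little to measure them against. An optimal algorithm is known when each user poses one query [4]. When users pose several, no $(\epsilon,\delta)$-differentially private algorithm is optimal on all logs [6].

We start from a remark inside the original privacy proof. Observation 1 of [15] notes that $\delta$ is needed only when a new user brings a query that nobody else posed. The remark is used there to tighten a calculation, but it also describes a stronger promise. A user who has no unique query receives pure differential privacy. For any other user, an attacker's odds move by at most $e^\epsilon$ unless one of her unique queries appears in the release.

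What does this promise cost, and what is the most that can be published while keeping it?

### 1.1 Contributions

**Privacy:** We turn the promise into a definition, which we call *strict* privacy.

**Utility:** Let $\nu_K(D)$ be the largest number of queries in a log $D$ that can each be assigned $K$ users who posed it, with no user assigned twice. We show that the number of publishable queries is essentially $\nu_K(D)$ for $K\approx\ln(1/\delta)/\epsilon$. Moreover, one algorithm comes within a factor $1-2\gamma$ of every competitor on every log, with no additive loss, for any chosen $\gamma>0$ (Theorems 1 and 2). The competitor has the same $\epsilon$, and for fixed $d$, $\epsilon$ and $\gamma$ its $\delta$ is smaller by a factor polylogarithmic in $1/\delta$. The comparison also holds for search volume.

**Efficiency:** A greedy algorithm based on matchings publishes about as many queries when $K$ is larger by a factor of at most $2/\ln 2$. No polynomial-time algorithm achieves a factor below $e/(e-1)$ unless NP $\subseteq$ BPP (Theorems 3 and 4).

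**Thresholds:** If *every* frequent query must be published with probability close to one, the threshold of [15] is asymptotically optimal among all strictly private algorithms (Theorem 5).

## 2. RELATED WORK

We first discuss algorithms for selecting queries, and then the techniques that we borrow.

### 2.1 Selecting Queries

The selection step of [15] is now called private set union or partition selection. Desfontaines et al. [4] find the optimal rule for $d=1$. Harrison and Manurangsi [13] extend it to Rényi privacy.

For larger $d$, Gopi et al. [9] let each user distribute a unit of weight among her queries. Carvalho et al. [2], Swanberg et al. [18] and Chen et al. [3] distribute the weight more carefully. Optimality has remained open even within this framework [16, Appendix B]. Dick et al. [5] give near-optimal bounds on the unpublished mass for Zipfian data.

Closest to our question is the work of Dick et al. [6]. They rule out exact instance optimality for $d>1$, bound the best worst-case utility ratio, and attain the maximum utility when the histogram is predicted in advance. To our knowledge, no earlier algorithm for $d>1$ is nearly optimal on every log, even among algorithms that threshold a Laplace-perturbed histogram.

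Gaussian noise gives thresholds that grow like $\sqrt d$ [9]. Theorem 5 shows that this improvement requires spending $\delta$ on more than unique queries. Our optimality results do not cover such algorithms.

### 2.2 Differential Privacy Techniques

Our first algorithm is an exponential mechanism [17]. Deriving its score from a lower bound is in the spirit of the inverse sensitivity mechanism [1]. Our impossibility proofs are packing arguments [12]. Götz et al. [10] earlier used the size of the query universe against pure privacy for search logs.

Knop and Steinke [14] use matchings between users and items to count distinct items privately. Our second algorithm uses the telescoping analysis of Gupta et al. [11], and the idea of Ghazi et al. [8] that subsampling turns a one-sided guarantee into a two-sided one.

## 3. PRIVACY DEFINITION

We consider logs after user activity has been limited. A *user* is a list of at most $d$ queries from an infinite universe, and a *log* $D$ is a finite multiset of users. Let $Q(D)$ be its set of distinct queries, and let $c_q$ be the number of users who posed $q$. For a set $T$ of queries, $N(T)$ is the set of users who posed at least one of them. An algorithm $A$ returns a random subset of $Q(D)$.

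**Definition 1.** $A$ is *$(\epsilon,\delta)$-strictly private* if, whenever $D'$ is a log $D$ with one more user,

(i) $e^{-\epsilon}\Pr[A(D)=S]\le \Pr[A(D')=S]\le e^{\epsilon}\Pr[A(D)=S]$ for every $S\subseteq Q(D)$;

(ii) $\Pr[A(D')\not\subseteq Q(D)]\le\delta$.

Summing over outputs shows that strict privacy implies $(\epsilon,\delta)$-differential privacy. Section 5.2 of [15] proves (i) and (ii) for Select-Queries. For $\delta\le\min(1/2,\,1-e^{-\epsilon})$, it applies with noise scale $d/\epsilon$ and threshold
$$d+\frac d\epsilon\ln\frac d{2\delta}.\tag{1}$$
The Weighted Laplace and Policy Laplace algorithms of [9] are also strictly private, with $\epsilon$ increased by $\ln\frac1{1-\delta}$. Their histograms have support $Q(D)$ and $\ell_1$-sensitivity one.

To measure utility, fix a nondecreasing function $v$ with $v(1)=1$, and let $V(S)=\sum_{q\in S}v(c_q)$. The choice $v\equiv1$ counts distinct queries.

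We must exclude competitors that have the answer built in. Such a competitor could hold a fixed list of queries, test their smallest count, and publish all or none. We therefore rename the queries and hide them in a long tail.

**Definition 2.** Let $D$ have $m$ distinct queries, and fix a pool of $M>m$ queries. Let $\phi$ be a uniformly random injection from $Q(D)$ into the pool. The log $D_M$ consists of $\phi(D)$ and, for each of the $M-m$ unused pool queries, a *lone user* who poses only that query. Let $O=\phi^{-1}(A(D_M))$. The *yield* of $A$ on $D$ is $\limsup_{M\to\infty}\mathbb E[V(O)]$.

Call $A$ *oblivious* if renaming queries and adding lone users do not affect how it treats $D$. The yield of an oblivious algorithm is simply $\mathbb E[V(A(D))]$. The three Laplace algorithms above are oblivious, as is Algorithm 1 below.

## 4. ALGORITHMS FOR SELECTING QUERIES

For real $K>0$ and finite sets of queries $T$ and $S$, define
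$$g_K(T)=K|T|-|N(T)|,\qquad \operatorname{def}_K(S)=\max_{T\subseteq S}g_K(T).$$
We call $\operatorname{def}_K(S)\ge0$ the *deficiency* of $S$, and we call a set $T$ attaining it a *maximizer* for $S$. Since $|N(\cdot)|$ is submodular,
$$g_K(T)+g_K(T')\le g_K(T\cup T')+g_K(T\cap T').\tag{2}$$

A set is *$K$-feasible* if its deficiency is zero, and $\nu_K(D)$ is the size of a largest $K$-feasible set. For integer $K$, an *assignment* gives each query in $S$ at most $K$ users who posed it, using no user twice. By the deficiency form of Hall's theorem, a largest assignment uses $K|S|-\operatorname{def}_K(S)$ users. So $\nu_K$ agrees with the description in Section 1.1.

Both algorithms penalize deficiency. The first chooses its whole output at once, and the second decides one query at a time.

---

**Algorithm 1** Select-Jointly

1. **Input:** log $D$, integer $K$, reward $\mu$, penalty $\epsilon_0$.
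2. **Weigh:** For each $S\subseteq Q(D)$, let $w(S)=\exp\big(\mu V(S)-\epsilon_0\operatorname{def}_K(S)\big)$.
3. **Select:** Output $S$ with probability $w(S)/Z$, where $Z=\sum_S w(S)$.

---

**Algorithm 2** Select-Greedily

1. **Input:** log $D$, integer $k$, sampling rate $\rho$, base $\beta$.
2. **Sample:** Keep each user independently with probability $\rho$. Compute deficiencies using only the kept users.
3. **Scan:** Start with $S=\emptyset$. For each $q\in Q(D)$ in a fixed public order, add $q$ to $S$ with probability $\beta^{-(\operatorname{def}_k(S+q)-\operatorname{def}_k(S))}$.
4. Output $S$.

---

We make three comments.

(1) Either algorithm can replace Select-Queries in [15]. The steps that publish counts and clicks are unchanged.

(2) Algorithm 1 takes exponential time. Algorithm 2 computes one maximum assignment per query. It also scans the queries whose users were all dropped, which is needed for condition (i).

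(3) The gain over earlier algorithms can be large. Suppose a log consists of unrelated blocks, each with $K\approx\ln(1/\delta)/\epsilon$ users who pose the same $d\ge2$ queries. The three Laplace algorithms spread each user evenly and publish each query with probability about $\delta^{1-1/d}$. Algorithm 1 publishes nearly one query per block.

## 5. PRIVACY AND UTILITY GUARANTEES

Fix $\epsilon>0$, $\gamma\in(0,1/2)$ and a positive integer $K$. Suppose that $v(c+1)-v(c)\le\sigma/K$ for all $c$. Counting distinct queries has $\sigma=0$. The choice $v(c)=\max(1,c/K)$ has $\sigma=1$ and measures search volume, with counts below $K$ rounded up to $K$. Set
$$\mu=\frac{\ln(edK)}\gamma,\qquad \epsilon_0=\epsilon-\frac{1+\sigma d\mu}K,$$
$$\delta^+=6d\,e^{(1+\sigma d)\mu-\epsilon(K-1)},\qquad \delta^-=\frac{\gamma\,e^{-\epsilon(K+1)}}{dK^2}.$$

**THEOREM 1.** *Suppose that $\delta^+\le1/K$. Then Algorithm 1 is $(\epsilon,\delta^+)$-strictly private. On every log $D$, the expected value of its output is at least*

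*(a) $(1-\gamma)V(S)$, for every $K$-feasible set $S$;*

*(b) $1-2\gamma$ times the yield on $D$ of every $(\epsilon,\delta^-)$-strictly private algorithm.*

**THEOREM 2.** *Let $v\equiv1$ and $\xi\in(0,1)$, and suppose that $K'=\frac1\epsilon\ln(\xi^2/\delta)-1$ is positive. On a log $D$ with $m$ distinct queries, every $(\epsilon,\delta)$-strictly private algorithm has yield at most $\nu_{K'}(D)+4\xi m$.*

To read these bounds, fix $d,\epsilon,\gamma,\xi$, let $\delta\to0$, and take the least $K$ with $\delta^+\le\delta$. Then both $K$ and $K'$ equal $(1+o(1))\ln(1/\delta)/\epsilon$, and $\delta/\delta^-$ is polylogarithmic in $1/\delta$. For $v\equiv1$, the estimates of $K$ and $K'$ need only $\ln d=o(\ln(1/\delta))$.

### 5.1 Proof Overview

We compare both Algorithm 1 and its competitors with the quantity $\Phi=(\ln Z)/\mu$. Write $v_q=v(c_q)$ and $b_q=e^{-\epsilon_0\max(K-c_q,0)}$. Lemmas 1, 2, 3 and 5 assume $\delta^+\le1/K$, which implies $\epsilon_0>0$.

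**Lemma 1.** Algorithm 1 is $(\epsilon,\delta^+)$-strictly private.

**Lemma 2.** $\sum_{q\in Q(D)}v_qb_q\le dK\,\Phi$.

**Lemma 3.** The output of Algorithm 1 has expected value at least $(1-\gamma)\Phi$.

The next lemma explains why users cannot be shared between published queries. Say that $T\subseteq O$ is *closed in $O$* if each query of $O\setminus T$ has a user outside $N(T)$. Every maximizer for $O$ is closed in $O$, since otherwise it could gain a query without gaining a user.

**Lemma 4.** Let $A$ be $(\epsilon,\delta)$-strictly private, let $K>0$ be real, and let $\theta=e^{-\epsilon(K+1)}$. In Definition 2, let $G$ be the event $|A(D_M)|\le\theta(M-m)$. Then $\limsup_M\Pr[\neg G]\le\delta/\theta$, and for every $M$ and every $T\subseteq Q(D)$,
$$\Pr[G,\ T\subseteq O,\ T\text{ closed in }O]\le e^{-\epsilon g_K(T)}.\tag{3}$$
In particular, for every $S\subseteq Q(D)$,
$$\Pr[G,\ O=S]\le e^{-\epsilon\operatorname{def}_K(S)}.\tag{4}$$

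**Lemma 5.** Every $(\epsilon,\delta^-)$-strictly private algorithm has yield at most $(1+\gamma)\Phi$.

A $K$-feasible set $S$ has $w(S)=e^{\mu V(S)}$, so $\Phi\ge V(S)$. Lemmas 1, 3 and 5 therefore give Theorem 1. We derive Theorem 2 from Lemma 4.

### 5.2 Privacy for Select-Jointly

PROOF OF LEMMA 1. Let $D'$ be $D$ with one more user $u$, and mark quantities for $D'$ with a prime. Write an output on $D'$ as $S\cup R$, where $S\subseteq Q(D)$ and $R$ consists of queries unique to $u$.

If $T$ is a maximizer for $S$ in $D$, then the users of $T\cup R$ in $D'$ lie in $N(T)\cup\{u\}$. Also, $u$ raises at most $d$ counts. Hence
$$\operatorname{def}'_K(S\cup R)\ge\operatorname{def}_K(S)+K|R|-1,\qquad V'(S\cup R)\le V(S)+\frac{\sigma d}K+|R|.$$
Let $\zeta=e^{\mu-\epsilon_0K}$. These inequalities give
$$w'(S\cup R)\le e^{\epsilon-1/K}\,\zeta^{|R|}\,w(S).\tag{5}$$
Our parameters satisfy $2de^\epsilon\zeta\le\delta^+\le1/K$.

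Adding a user neither raises a deficiency nor lowers a value, so $w'(S)\ge w(S)$. Together with (5), this gives
$$w(S)\le w'(S)\le e^\epsilon w(S),\qquad Z\le Z'\le e^{\epsilon-1/K}(1+\zeta)^dZ\le e^\epsilon Z,$$
which proves (i). By (5), the probability that $R\neq\emptyset$ is at most $e^\epsilon\big((1+\zeta)^d-1\big)\le2de^\epsilon\zeta\le\delta^+$, which proves (ii). □

### 5.3 Utility for Select-Jointly

PROOF OF LEMMA 2. For each query $q$, reserve $\min(c_q,K)$ of its users. Two queries *conflict* if their reserved sets meet. A query conflicts with at most $K(d-1)$ others, so $Q(D)$ splits into $dK$ classes without conflicts.

For $S$ inside one class $C$, the reserved users show that $\operatorname{def}_K(S)\le\sum_{q\in S}\max(K-c_q,0)$. Summing $w(S)$ over $S\subseteq C$ gives
$$\mu\Phi=\ln Z\ge\sum_{q\in C}\ln\big(1+b_qe^{\mu v_q}\big)\ge\mu\sum_{q\in C}v_qb_q.$$
The last step uses $\ln(1+bx)\ge b\ln(1+x)$ for $0\le b\le1$. Adding over the classes proves the lemma. □

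PROOF OF LEMMA 3. Let $F(t)=\ln\sum_S\exp\big(tV(S)-\epsilon_0\operatorname{def}_K(S)\big)$. This function is convex, $F(\mu)=\mu\Phi$, and $F'(\mu)$ is the expected value of the output.

Taking $T=\{q\in S:c_q<K\}$ shows that $\operatorname{def}_K(S)\ge\sum_{q\in S}\max(K-c_q,0)$ for every $S$. Put $\tau=\ln(dK)$. Since $v_q\ge1$, Lemma 2 gives
$$F(-\tau)\le\sum_q\ln\big(1+b_qe^{-\tau v_q}\big)\le\frac1{dK}\sum_qv_qb_q\le\Phi.$$
By convexity,
$$F'(\mu)\ge\frac{F(\mu)-F(-\tau)}{\mu+\tau}\ge\frac{\mu-1}{\mu+\tau}\,\Phi\ge\Big(1-\frac{1+\tau}\mu\Big)\Phi=(1-\gamma)\Phi.\qquad\square$$

### 5.4 Limits on Every Competitor

PROOF OF LEMMA 4. By (ii), the query of each lone user is published with probability at most $\delta$. So $\mathbb E|A(D_M)|\le m+\delta(M-m)$, and Markov's inequality gives the bound on $\Pr[\neg G]$.

Fix $T$ and $\phi$. Starting from $D_M$, first add a single-query user for each query of $\phi(T)$. Then remove the renamed users of $N(T)$ one at a time. Call the resulting log $D^-$.

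Let $Y$ be an output belonging to the event in (3). Every query of $Y$ is present in every log along the way:

- queries of $\phi(T)$ have their added users;
- other renamed queries have a user outside $N(T)$, because $T$ is closed;
- the remaining queries have their lone users.

Condition (i) therefore applies at each step, and
$$\Pr[A(D_M)=Y]\le e^{\epsilon(|T|+|N(T)|)}\Pr[A(D^-)=Y].\tag{6}$$

The log $D^-$ depends only on the restriction of $\phi$ to $Q(D)\setminus T$. Indeed, no remaining user of $D$ posed a query of $T$, and each pool query outside $\phi(Q(D)\setminus T)$ has exactly one single-query user. Given this restriction, $\phi(T)$ is a uniformly random $|T|$-subset of $M-m+|T|$ pool queries, independent of $A(D^-)$. Hence
$$\Pr\big[\phi(T)\subseteq A(D^-),\ |A(D^-)|\le\theta(M-m)\big]\le\theta^{|T|}.$$

Summing (6) over $Y$ and averaging over $\phi$ bounds the left side of (3) by $e^{\epsilon(|T|+|N(T)|)}\theta^{|T|}=e^{-\epsilon g_K(T)}$. For (4), take $T$ to be a maximizer for $S$. □

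PROOF OF LEMMA 5. We split the yield according to whether $G$ holds.

**Case 1: $G$ holds.** Let $X=V(O)\mathbf 1_G$. By (4) and $\epsilon_0\le\epsilon$,
$$\mathbb E\,e^{\mu X}\le1+\sum_{S\neq\emptyset}w(S)=Z.$$
Jensen's inequality gives $\mathbb EX\le\Phi$.

**Case 2: $G$ fails.** We claim that $\limsup_M\Pr[q\in O,\ \neg G]\le\gamma b_q/(dK)$ for each $q$.

If $c_q\ge K$, then $b_q=1$, and the claim follows from $\delta^-/\theta=\gamma/(dK^2)$.

If $c_q<K$, remove the users of $q$ one at a time. The query cannot be published once all are gone, so differential privacy gives
$$\Pr[q\in O]\le\delta^-\sum_{i=0}^{c_q-1}e^{\epsilon i}\le K\delta^-e^{\epsilon c_q}\le\frac{\gamma\,e^{-\epsilon(K-c_q)}}{dK}\le\frac{\gamma b_q}{dK}.$$
By Lemma 2, this case contributes at most $\gamma\Phi$ to the yield. □

PROOF OF THEOREM 2. Apply Lemma 4 with $K=K'+\frac1\epsilon\ln\frac1\xi$, so that $\theta=\delta/\xi$. The event $\neg G$ contributes at most $\xi m$ to the yield.

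For each $O$, fix a maximizer $T(O)$ of $g_{K'}$ over the subsets of $O$. For $R\subseteq O\setminus T(O)$, inequality (2) gives
$$g_{K'}(R)\le g_{K'}(R\cup T(O))-g_{K'}(T(O))\le0.$$
So $O\setminus T(O)$ is $K'$-feasible, and $|O|\le\nu_{K'}(D)+|T(O)|$.

A maximizer $T$ has $g_{K'}(T)\ge0$, so $g_K(T)\ge\frac{|T|}\epsilon\ln\frac1\xi$. By (3), $\Pr[G,\ T(O)=T]\le\xi^{|T|}$. Thus
$$\mathbb E\,e^{|T(O)|\mathbf 1_G}\le\sum_T(e\xi)^{|T|}=(1+e\xi)^m.$$
Jensen's inequality gives $\mathbb E[|T(O)|\mathbf 1_G]\le e\xi m$, and $1+e<4$. □

**Observation 1. [Fake queries]** Consider an algorithm that satisfies pure $\epsilon$-differential privacy but may output each absent query with probability $\delta$. Restrict its output to the pool and omit all single-query users from the constructions above. The proofs in this subsection still apply, so the same upper bounds hold for such algorithms.

## 6. SELECTING QUERIES IN POLYNOMIAL TIME

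Let $0<\delta<\min(\epsilon,1)$ and $\epsilon_1=\epsilon-\delta$. Run Algorithm 2 with
$$\rho=1-e^{-\epsilon_1},\qquad\beta=1+e^{\epsilon_1},\qquad k=1+\lceil\log_\beta(d/\delta)\rceil.$$

**THEOREM 3.** *Algorithm 2 is $(\epsilon,\delta)$-strictly private. For every log $D$ and positive integer $K$, it publishes at least $\Pr[\mathrm{Bin}(K,\rho)\ge2k]\cdot\nu_K(D)$ queries in expectation.*

As $\delta\to0$, the binomial probability tends to one for a suitable
$$K=(c(\epsilon)+o(1))\frac{\ln(d/\delta)}\epsilon,\qquad c(\epsilon)=\frac{2\epsilon}{(1-e^{-\epsilon})\ln(1+e^\epsilon)}.$$
We always have $c(\epsilon)\le2/\ln2<2.89$. For $\epsilon\ge1.2$, use $\ln(1+e^\epsilon)\ge\epsilon$ and $1-e^{-\epsilon}\ge\ln2$. For smaller $\epsilon$, use $\ln(1+e^\epsilon)\ge\ln2+\epsilon/2$ and $\epsilon/(1-e^{-\epsilon})\le1+0.6\epsilon$.

For example, take $e^\epsilon=10$, $\delta=10^{-5}$ and $d=20$, so that the threshold (1) is about $140$. Then $k=8$, and Algorithm 2 publishes at least $0.95\,\nu_{20}(D)$ queries in expectation.

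**THEOREM 4.** *For every $\epsilon>0$ and $0<c<e/(e-1)$, there are $\gamma>0$ and $d$ with the following property. Unless NP $\subseteq$ BPP, no algorithm running in time polynomial in the size of the log and in $1/\delta$ can, for all small $\delta$, be $(\epsilon,\delta)$-strictly private and publish at least $(1-\gamma)\,\nu_{c\ln(1/\delta)/\epsilon}(D)$ queries in expectation on every log $D$.*

### 6.1 Privacy and Utility for Select-Greedily

In this subsection we drop the subscript $k$. Write $\operatorname{def}(q\mid S)=\operatorname{def}(S+q)-\operatorname{def}(S)$.

**Lemma 6.** (a) If $S\subseteq\bar S$ and $q\notin\bar S$, then $\operatorname{def}(q\mid S)\le\operatorname{def}(q\mid\bar S)$. (b) Adding a user does not increase $\operatorname{def}(q\mid S)$.

PROOF. For (a), apply (2) to maximizers for $S+q$ and $\bar S$. Their union lies in $\bar S+q$, and their intersection lies in $S$.

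For (b), let $\operatorname{def}'$ be the deficiency after adding a user $u$. The difference $\operatorname{def}(S)-\operatorname{def}'(S)$ is $0$ or $1$. It is $0$ exactly when some maximizer for $S$ contains no query of $u$.

Suppose that $T$ is such a maximizer for $S+q$, and let $T'$ be any maximizer for $S$. Since $g(T\cup T')\le g(T)$, inequality (2) gives $g(T\cap T')\ge g(T')$. So $T\cap T'$ is a maximizer for $S$ containing no query of $u$. The difference is therefore no larger at $S$ than at $S+q$, which is (b). □

PROOF OF THEOREM 3.

**Privacy:** Let $D'$ be $D$ with one more user $u$, and condition on which users of $D$ are kept. Let $P$ be the output distribution on $D$. Let $P_0$ and $P_1$ be the distributions on $D'$ when $u$ is dropped and kept, respectively. Fix $S\subseteq Q(D)$.

If $u$ is dropped, each of her unique queries is rejected with probability $1-\beta^{-k}$, and the other decisions are unchanged. Since $d\beta^{-k}\le\delta/2$,
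$$e^{-\delta}P(S)\le P_0(S)\le P(S).$$

In a scan that outputs $S$, the acceptance probabilities multiply to $\beta^{-\operatorname{def}(S)}$. Keeping $u$ raises this product by a factor of at most $\beta$. By Lemma 6(b), it raises no rejection probability. So $P_1(S)\le\beta P(S)$.

It follows that $(1-\rho)P_0(S)+\rho P_1(S)$ lies between
$$(1-\rho)e^{-\delta}P(S)=e^{-\epsilon}P(S)\quad\text{and}\quad(1-\rho+\rho\beta)P(S)=e^{\epsilon_1}P(S).$$
Averaging over the kept users proves (i). A query unique to $u$ raises the deficiency by at least $k-1$. So some such query is published with probability at most $d\beta^{1-k}\le\delta$, which proves (ii).

**Utility:** Fix disjoint groups of $K$ users for $\nu_K(D)$ queries. Let $S^*$ be the set of those queries whose group keeps at least $2k$ users. It suffices to show that the output $S$ always has $|S|\ge|S^*|$.

Assign each query of $S\cap S^*$ exactly $k$ kept users from its own group. Extend this to a largest assignment for $S$ by augmenting paths. Assigned users stay assigned, so at most $k|S\setminus S^*|$ further users become assigned.

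Each $q\in S^*\setminus S$ was rejected, so it would have raised the deficiency when it was scanned. By Lemma 6(a), $\operatorname{def}(q\mid S)>0$. Hence fewer than $k$ of its kept users are unassigned, and more than $k$ users of its group are among the further users. The groups are disjoint, so $k|S^*\setminus S|\le k|S\setminus S^*|$. □

### 6.2 Hardness

We use the following result of Feige [7, proof of Theorem 5.3]. For every $\gamma>0$ there are constants $s$ and $d$ for which the following problem is NP-hard. We are given $m$ sets of size $s$ in a universe of $\ell s$ elements, with each element in at most $d$ sets. We must distinguish two cases:

- **Yes:** some $\ell$ of the sets partition the universe.
- **No:** every $\ell$ of the sets cover at most $(1-1/e+\gamma)\ell s$ elements.

PROOF OF THEOREM 4. Choose a small $\gamma$, and then a large integer $C$, so that
$$(1-2\gamma)(C-3)>c\,(1-1/e+\gamma)\,C.\tag{7}$$
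Take an instance as above. We may assume that it is large and that $\ell\le m$. Counting incidences gives $m\le d\ell$.

Put $\delta=m^{-C}$ and $r=\lceil cC\ln m/(\epsilon s)\rceil$. Build a log $D$ whose queries are the sets. For each element, include $r$ users who pose the sets containing it. Run the supposed algorithm on $D_M$, where $M=m+m^{C-2}$. This takes polynomial time. The queries of lone users contribute at most $m^{-2}$ to the expected size of the output.

**Case 1: Yes.** The log has an $rs$-feasible set of size $\ell$, and $rs\ge c\ln(1/\delta)/\epsilon$. So $\mathbb E|O|\ge(1-\gamma)\ell-m^{-2}$.

**Case 2: No.** Apply Lemma 4 with $\theta=m^{3-C}$, that is, with $K=(C-3)\ln m/\epsilon-1$. The event $G$ holds unless the query of a lone user is published, so $\Pr[\neg G]\le m^{-2}$.

If $|S|\ge(1-2\gamma)\ell$, then a subset of size $\lceil(1-2\gamma)\ell\rceil$ shows that
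$$\operatorname{def}_K(S)\ge(1-2\gamma)\ell K-(1-1/e+\gamma)\ell rs=\Omega(m\ln m),$$
where the last step uses (7). Sum (4) over the at most $2^m$ such sets $S$. This gives $\mathbb E|O|\le(1-2\gamma)\ell+o(1)$.

Since $|O|\le m$, polynomially many independent runs distinguish the two cases. □

## 7. OPTIMALITY OF THE ORIGINAL THRESHOLD

A data releaser may want every frequent query to be published. We show that for this goal the algorithm of [15] is already asymptotically optimal. No obliviousness is assumed here.

**THEOREM 5.** *Let $A$ be $(\epsilon,\delta)$-strictly private, with $\delta\le1/2$. Suppose that on every log, each query posed by at least $K$ users is published with probability at least $p$, where $K$ is an integer. Then*
$$K\ge\frac d\epsilon\Big((p-\delta)\ln\frac d{2\delta}-\ln2\Big).$$

For $p\ge1/2$, Select-Queries has this property when $K$ exceeds (1) by $\frac d\epsilon\ln\frac1{2(1-p)}$. For fixed $\epsilon$ and $p$, the ratio of the two bounds tends to $p$ as $\delta\to0$, and $p$ may be taken arbitrarily close to one.

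PROOF. Let $n=\lceil1/\delta\rceil$. Let $D_0$ consist of $d$ groups of $n$ users, where each user poses $d$ distinct queries that nobody else poses. Independently for each group $i$, choose $t_i$ uniformly from its $nd$ queries. Add $K$ users who pose $t_1,\dots,t_d$, and let $Y$ be the output of $A$ on the resulting log.

The added users bring no new query. By (i), the probability of any output, given $t_1,\dots,t_d$, is at most $e^{\epsilon K}$ times its probability on $D_0$. Since the $t_i$ are independent, the mutual informations satisfy
$$\sum_{i=1}^dI(t_i;Y)\le I(t_1,\dots,t_d;Y)\le\epsilon K.\tag{8}$$

Say that $Y$ *singles out* $t$ if, among the queries of the user of $D_0$ who posed $t$, it contains $t$ and no other. By the hypothesis and (ii), $Y$ singles out $t_i$ with probability $a\ge p-\delta$.

Now let $t_i'$ be an independent copy of $t_i$. At most one query of each user is singled out. For each user of group $i$ who did not pose $t_i$, this happens with probability at most $\delta$. So $Y$ singles out $t_i'$ with probability
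$$b\le\frac{1+\delta n}{nd}\le\frac{2\delta}d.$$

The data processing inequality gives
$$I(t_i;Y)\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge a\ln\frac1b-\ln2.$$
Substituting into (8) completes the proof. □

## 8. CONCLUSIONS

When $\delta$ is spent only on unique queries, the amount that can be published from a log is determined by a packing problem: each query needs about $\ln(1/\delta)/\epsilon$ users that no other query uses.

Three questions remain open. The slack $\delta^+/\delta^-$ in Theorem 1 is large at practical parameters, and we do not know how much of it is necessary. The best factor achievable in polynomial time lies between $e/(e-1)$ and $c(\epsilon)$. Finally, our bounds on the yield do not cover algorithms that ignore query names but exploit a log having only a short tail.
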